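# The Cost of Refinement without Inverse Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laag and Nienhuys-Cheng showed that Shapiro's refinement operator $\rho_0$ cannot always get from a reduced sentence $p$ to a reduced sentence $q\supset p$, and they repaired it by inverse reduction. A cheaper repair, which they mention but do not pursue, is to reduce after each substitution. We ask how hard it is to tell whether $q$ can be derived from $p$ when inverse reduction is left out. For $\rho_0$ the problem is $\Sigma_2^p$-complete on function-free sentences of arity at most three. For the cheaper repair it is co-2NEXPTIME-hard, already in a fixed function-free language with constants. In that language there are pairs with $O(n)$ literals such that $q$ is derivable from $p$, but only through a reduced sentence with at least $2^{2^n}$ literals. The last two results also hold if inverse reduction may add one literal per step.

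## 1 Introduction

Shapiro's Model Inference System [7] specializes refuted hypotheses with a refinement operator. His operator $\rho_0$ makes one small change at a time and visits only reduced sentences. He claimed that it derives $q$ from $p$ whenever $p\subset q$ and both are reduced. Van der Laag and Nienhuys-Cheng [9] refuted this claim. Their complete operator $\rho_{\mathrm r}$ first enlarges a sentence with redundant literals (*inverse reduction*), then substitutes, and then reduces.

In discussing their Example 5 they point to a smaller change, namely to keep Shapiro's steps but reduce the result of a substitution instead of rejecting it. We call this operator $\rho_{\mathrm s}$. It is still incomplete. Niblett [5] found that natural complete operators cannot avoid non-reduced clauses, and in general no operator is at once locally finite, proper and complete [10]. These results exhibit pairs that are not connected. They do not say which pairs *are* connected, or what it costs to connect them.

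We study this question for reduced sentences $p\subset q$. Subsumption is then trivial, and $\rho_{\mathrm r}$ always succeeds without using a sentence longer than $q$. We show that derivability by $\rho_0$ is $\Sigma_2^p$-complete for function-free sentences of arity at most three. This is one level above the coNP-complete test for being reduced [4]. For $\rho_{\mathrm s}$ the problem is co-2NEXPTIME-hard. The operator may have to build a doubly exponential sentence, only to keep one variable from becoming redundant, and collapse it afterwards. We know of no earlier complexity bounds for either problem. Whether the second one is decidable is left open.

The lower bound for $\rho_{\mathrm s}$ borrows two ideas from query containment. Bourhis and Lutz [2] represent the cells of a doubly exponential grid by trees and detect counting errors with a conjunctive query. Chaudhuri and Vardi [3] compare addresses through two shared elements that serve as bits. What we add is a way to force a refinement operator to build such a structure, although the structure occurs in neither $p$ nor $q$.

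Section 2 defines a class of operators containing $\rho_{\mathrm s}$ and proves two lemmas about it. Section 3 treats $\rho_0$, and Sect. 4 contains the main theorem. Section 5 compares the results with $\rho_{\mathrm r}$.

## 2 Reduction and Simple Refinement Operators

### 2.1 Subsumption and Absorption

A sentence is a finite set of literals, and alphabetical variants are identified. Our sentences are *function-free*: their terms are variables and constants. Further function symbols in the language would change nothing, because a sentence containing one cannot subsume a function-free sentence. All our literals are positive. Negating them gives the same results for Horn sentences.

We write $p\succeq q$ if $p\theta\subseteq q$ for some substitution $\theta$. The associated strict order and equivalence are $\succ$ and $\sim$. A sentence is *reduced* if no substitution maps it to a proper subset of itself. A substitution *fixes* a sentence if it is the identity on its variables.

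Every sentence $r$ has a reduced equivalent subset, unique up to renaming [6]. Some substitution maps $r$ onto this subset and fixes the subset [9, Lemma 3]. We call it a *retraction*.

**Definition 1.** A literal $M$ *generalizes* $L$ over $p$ if $M\theta=L$ for some $\theta$ that fixes $p$. It does so *properly* if the converse fails. A literal is *absorbed* by $p$ if it generalizes a literal of $p$ over $p$.

If $M$ is absorbed, then $p\cup\{M\}\sim p$.

### 2.2 The Operators

An *elementary* substitution for $p$ replaces one variable of $p$ by another variable of $p$ or by a constant.

**Definition 2.** [7, 9] For reduced $p$, the set $\rho_0(p)$ consists of the reduced sentences of the following forms:

1. $p\theta$, where $\theta$ is elementary and $|p\theta|=|p|$;
2. $p\cup\{L\}$, where $L\notin p$ and $p\cup\{M\}$ is non-reduced for every proper generalization $M$ of $L$ over $p$.

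Shapiro compares literals by substitutions with $p\theta=p$. Such a substitution only permutes the variables of $p$, so his definition gives the same operator.

**Definition 3.** Let $p\succ p'$ be reduced. The step from $p$ to $p'$ is a *substitution step* if $p'\sim p\theta$ for an elementary $\theta$. It is a *literal step* if $p'\sim p\cup\{L\}$ for a literal $L$. Steps of these two kinds are called *simple*. A literal step is *minimal* if $p'=p\cup\{L\}$ and $p$ absorbs every proper generalization of $L$.

An operator is *simple* if it makes only simple steps, and these include all substitution steps and all minimal literal steps.

Let $\rho_{\mathrm s}$ be $\rho_0$ extended with all substitution steps. It is simple. So is the most liberal choice, which may add any one literal and then reduce. We write $\rho^*(p)$ for the set of sentences at the end of a finite $\rho$-chain from $p$.

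### 2.3 Adding Literals and Variables

**Lemma 4.** *Suppose that $r$ does not absorb $L$, and that every $\sigma$ with $r\sigma\subseteq r\cup\{L\}$ fixes $r$. Then $r$ and $r\cup\{L\}$ are reduced, and every simple operator derives $r\cup\{L\}$ from $r$.*

*Proof.* Clearly $r$ is reduced and $L\notin r$. Let $M$ be a non-absorbed generalization of $L$, with $M\theta=L$ and $\theta$ fixing $r$. Let $\sigma$ map $r\cup\{M\}$ into itself. Then $\sigma\theta$ fixes $r$. No $L'\in r$ has $L'\sigma=M$, since this would give $L'=L'\sigma\theta=L$. So $r\sigma\subseteq r$, and $\sigma$ fixes $r$. As $M$ is not absorbed, $M\sigma=M$. Hence $r\cup\{M\}$ is reduced.

Adding a most general such $M$ is a minimal literal step. We then turn $M$ into $L$ by elementary substitutions on its new variables. Every intermediate literal is again a non-absorbed generalization of $L$, so every intermediate sentence is reduced. □

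Consider a chain of simple steps from $p$ to $q$. Each step is a substitution or an inclusion, followed by a retraction. Composing the remaining steps maps any sentence of the chain into $q$. The image of a variable or literal under this map is called its *type*. By construction, the steps preserve types.

**Definition 5.** A variable $x$ of $q$ is *sealed* if every literal of $q$ containing $x$ is either unary or of the form $R(x,v)$, where $v$ is a variable that occurs in $q$ only as second argument of $R$.

**Lemma 6.** *Suppose that every predicate of $q$ occurs in $p$, and let $x$ be sealed. Along a chain of simple steps from $p$ to $q$, the number of variables of type $x$ never increases. In particular, $p$ has such a variable.*

*Proof.* Substitutions and retractions create no variables. Suppose that a literal $L$ is added to $r$ and contains a new variable $x'$ of type $x$. If $L$ is unary, it is absorbed, because its predicate occurs in $r$.

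Otherwise $L=R(x',v')$, where $v'$ is a variable of a type $v$ as in Definition 5. In particular $v'\ne x'$. If $v'$ is new, $L$ is absorbed as before. If $v'$ occurs in $r$, its type forces it to occur in some literal $R(t,v')$, and again $L$ is absorbed. But adding an absorbed literal is not a proper refinement. □

*Example 1.* Let $p=\{U(a),P(b,b)\}$ and $q=p\cup\{U(x),P(x,y),P(b,y)\}$. Both are reduced and $x$ is sealed. Since $p$ has no variables, no simple operator derives $q$ from $p$.

## 3 Derivations with $\rho_0$

We use the standard representation of circuits by literals. A *circuit* $\Gamma$ consists of NAND gates. Its output wire $o$ leaves a gate, and every wire has a path to $o$. The last condition can be met at linear cost by conjoining the output with tautologies. We regard wires as variables. The sentence $\mathrm{gates}(\Gamma)$ contains $N(u,v,w)$ for every gate with inputs $u,v$ and output $w$.

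Suppose that $\sigma$ maps $\mathrm{gates}(\Gamma)$ into a sentence whose non-ground $N$-literals are exactly $\mathrm{gates}(\Gamma)$. We shall use two observations.

- Either all wires go to wires or all go to constants, because the circuit is connected.
- If $o\sigma=o$, then all wires are fixed. Indeed, a wire is the output of at most one gate, so we can work backwards from $o$.

**Theorem 7.** *For reduced function-free sentences $p\subset q$ with predicates of arity at most three, deciding whether $q\in\rho_0^*(p)$ is $\Sigma_2^p$-complete. The vocabulary is part of the input.*

*Proof.* A $\rho_0$-chain never loses literals, and each step adds a literal or removes a variable. So a chain to $q$ has polynomial size. Each added literal $L$ has boundedly many proper generalizations $M$, up to renaming. We guess the chain, and for each such $M$ a substitution showing that adding $M$ gives a non-reduced sentence. It remains to check that all sentences of the chain are reduced, which is in coNP.

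For hardness, let $\Gamma$ have inputs $x_1,\dots,x_n$ and $\bar y$, with $n\ge1$. Deciding whether $\exists\bar x\,\forall\bar y\;\Gamma(\bar x,\bar y)=0$ is $\Sigma_2^p$-complete [8]. We use constants $0,1,*$. Let $p$ consist of $\mathrm{gates}(\Gamma)$, the four ground $N$-literals of the NAND table, the literals
$$V(*,0),\quad V(*,1),\quad V(1,*),\quad V(o,*),$$
and, for $1\le i\le n$,
$$I_i(1),\ I_i(o),\qquad U(z_i),\ I_i(z_i),\ V(z_i,*),\qquad U(u_i),\ I_i(u_i),\ V(u_i,x_i).$$
Let $q$ consist of $p$, the literal $U(o)$, and all $V(z_i,b)$ with $b\in\{0,1\}$.

Let $p\subseteq r\subseteq q$, and call $b\in\{0,1\}$ a *value* of $z_i$ if $V(z_i,b)\in r$. If $p\sigma\subseteq r$, then $o\sigma\in\{o,1\}$ and $z_i\sigma\in\{z_i,o\}$. If $o\sigma=o$, all wires and all $u_i$ are fixed. This determines when $r$ is reduced.

(a) Let $U(o)\in r$. A substitution of $r$ into itself fixes $o$, and it can send $z_i$ to $o$ exactly when $z_i$ has no value. So $r$ is reduced iff every $z_i$ has a value.

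(b) Let $U(o)\notin r$. Now all $z_i$ are fixed. Sending $o$ to $1$ amounts to choosing an accepting computation of $\Gamma$ and sending each $u_i$ to $z_i$. So $r$ is reduced iff no choice of values of $z_1,\dots,z_n$ extends to an accepted input.

Next consider a $\rho_0$-chain from $p$ to $q$. Its composite substitution is injective on the literals of $p$. It cannot send $o$ to $1$, since $V(1,*)\in p$. It then cannot send $z_i$ to $o$, since $V(o,*)\in p$. So it fixes $p$. Moreover, $p$ absorbs every proper generalization of a literal of $q-p$. By induction along the chain, each step therefore adds one literal of $q-p$. Conversely, any order of adding these literals is a $\rho_0$-chain, provided that all intermediate sentences are reduced.

Apply (a) and (b) to the step that adds $U(o)$. Every $z_i$ has a value $b_i$, and $\Gamma(\bar b,\bar y)=0$ for all $\bar y$. Conversely, given such $\bar b$, add first the $V(z_i,b_i)$, then $U(o)$, and then the remaining literals. □

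## 4 Derivations with Simple Operators

**Theorem 8.** *There is a finite function-free language, with constants, in which the following hold for every simple operator $\rho$.*

1. *Deciding whether $q\in\rho^*(p)$, for reduced sentences $p\subset q$, is co-2NEXPTIME-hard under polynomial-time reductions.*
2. *For every $n\ge1$ there are reduced sentences $p\subset q$ with $O(n)$ literals such that $q\in\rho^*(p)$, but every $\rho$-chain from $p$ to $q$ contains a sentence with at least $2^{2^n}$ literals.*

We first describe a colouring problem and translate it into a pair $p,q$. We then show that a chain exists if there is no colouring, and that every chain contains an uncolourable structure.

### 4.1 A Colouring Problem

Fix a finite set $T$ of colours and a relation $R_k\subseteq T^2$ for each *kind* $k\in\{0,1\}^\kappa$. Two kinds are distinguished, with $R_{\rm all}=T^2$ and $R_{\rm none}=\emptyset$.

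An *address* is an element of $\{0,1\}^n$, where $n\geq1$. A *word* is a map from addresses to $\{0,1\}$. A *description* is a circuit $\Gamma$ whose inputs are a kind, $l\ge1$ addresses and $2l$ bits. A pair of words $(w,w')$ is a *$k$-edge* if
$$\Gamma\bigl(k,\ i_1,\dots,i_l,\ w(i_1),\dots,w(i_l),\ w'(i_1),\dots,w'(i_l)\bigr)=0$$
for all addresses $i_1,\dots,i_l$. Thus output $1$ reports a violation. We require every pair to be an edge of kind "all".

A set $\Omega$ of words is *colourable* if some $\chi:\Omega\to T$ satisfies $(\chi(w),\chi(w'))\in R_k$ for every $k$-edge $(w,w')$ within $\Omega$.

**Lemma 9.** *The colours and relations can be chosen so that:*

1. *deciding from $\Gamma$ whether the set of all words is colourable is 2NEXPTIME-hard;*
2. *for every $n$ there is a description with $l=2$ and $O(n)$ gates for which the set of all words is the only uncolourable set.*

*Proof.* We use the following standard consequence of [1, Theorem 6.1.2]. There is a fixed set $T$ of tiles, with horizontal and vertical compatibility relations, for which this problem is 2NEXPTIME-hard: given $\alpha_0,\dots,\alpha_{m-1}\in T$, can the torus of side $2^{2^m}$ be tiled with $\alpha_j$ at $(j,0)$ for all $j<m$? We may assume $|T|\ge3$ and $m\ge2$.

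Besides "all" and "none", take one kind for each compatibility relation and one for each relation $\{(\alpha,\alpha)\}$ with $\alpha\in T$. Take one more for a directed cycle on three colours. Unused kinds get the empty relation.

For (1), put $n=m+1$ and $l=m$. A word consists of two numbers of $2^m$ bits, that is, a point of the torus. Edges of the two compatibility kinds lead from a point to its right and upper neighbour. There is a loop of kind $\alpha_j$ at $(j,0)$. There are no other edges, apart from those of kind "all".

A number $X'$ is the cyclic successor of $X$ iff their lowest bits differ, and each further bit differs exactly when the preceding bit is $1$ in $X$ and $0$ in $X'$. So two addresses witness any failure of succession, and one witnesses any failure of equality. If a point is not among the $(j,0)$ with $\alpha_j=\alpha$, this is witnessed by the lowest $m$ bits of its first coordinate or by one other non-zero bit. A circuit of polynomial size recognizes all these witnesses. The colourings of the set of all words are exactly the required tilings.

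For (2), read a word as one number modulo $2^{2^n}$. Join it to its successor by an edge of the three-cycle kind, and use no other kind except "all". The successor test needs $O(n)$ gates. The resulting cycle is uncolourable, because its length is not divisible by three. A proper subset induces disjoint paths, which are colourable. □

### 4.2 The Sentences $p$ and $q$

The constants are the colours and $0,1,0',1',*,c,m_0,m_1$. The predicates are $U,W$ (unary), $P,K,C,V$ (binary), $D,N$ (ternary) and $E$ (arity $2+\kappa$). This language does not depend on $\Gamma$.

**The ground part.** Let $G$ be the set of all ground atoms permitted by the following rules.

- (G1) There are no $U$-atoms.
- (G2) $K(a,a')$ requires $a\in\{c,1,1'\}$.
- (G3) An $N$-atom must become a row of the NAND table when $0',1'$ are read as $0,1$.
- (G4) $C(c,a)$ requires $a\in T\cup\{m_0,m_1\}$.
- (G5) For $b\in\{0,1\}$, $D(m_b,a,b)$ requires $a\in\{m_0,m_1\}$, and $V(a,b)$ requires $a\notin\{m_0,m_1\}$.
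- (G6) For $\alpha,\beta\in T$ and $k\in\{0,1\}^\kappa$, $E(\alpha,\beta,k)$ requires $(\alpha,\beta)\in R_k$.

Note that $G$ is closed under replacing any occurrences of $0,1$ by $0',1'$, respectively.

**Fences.** Three variables $x,y,z$ are called *tokens*. Put
$$\mathrm{fence}(t,x)=\{P(t,x_1),\ P(x_2,x_1),\ P(x_2,x_3),\ P(x,x_3)\},$$
and likewise for $y$ and $z$. We call $t$ the *base* of the fence and $x_2$ its *middle*.

**The growing part.** With variables $h,e_0,\dots,e_n$, let
$$A_0=\{U(x),W(h)\}\cup\mathrm{fence}(h,x).$$
Let $A$ consist of $A_0$ and the literals
$$C(h,e_0),\qquad E(e_0,e_0,k),\qquad D(e_{j-1},e_j,b),\qquad V(e_n,b)$$
for all kinds $k$, all $1\le j\le n$ and all $b\in\{0,1\}$.

**The testing part.** Let the input wires of $\Gamma$ be $\bar k$, the $n$-tuples $\bar\imath_1,\dots,\bar\imath_l$, and the value wires $d_1,\dots,d_l,d'_1,\dots,d'_l$. For $\bar\imath=(i^1,\dots,i^n)$ put
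$$\mathrm{path}(f,\bar\imath,d)=\{D(f,f_1,i^1),\ D(f_1,f_2,i^2),\ \dots,\ D(f_{n-1},f_n,i^n),\ V(f_n,d)\},$$
where every path has its own variables $f_1,\dots,f_n$. With further variables $h',f,f',u$, let $B$ be the union of

- $\{U(y)\}\cup\mathrm{fence}(h',y)\cup\{C(h',f),\ E(f,f',\bar k)\}$,
- $\mathrm{path}(f,\bar\imath_j,d_j)$ and $\mathrm{path}(f',\bar\imath_j,d'_j)$ for $1\le j\le l$,
- $\mathrm{gates}(\Gamma)$,
- $\{K(o,u),\ K(z,u)\}\cup\mathrm{fence}(c,z)$.

The only literal of $B$ with a constant is $P(c,z_1)$. Finally, let
$$p=G\cup A_0\cup B,\qquad q=G\cup A\cup B\cup\{U(z)\}.$$

The idea is as follows. A chain can attach a graph to $h$ and label its vertices with words, written as binary trees. As long as $U(z)$ is absent, a false edge in this graph makes $z$ redundant. Once $U(z)$ is present, $x$ is redundant unless the graph is uncolourable. Tokens and middles are sealed in $q$, so neither loss can be repaired.

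Call a sentence *regular* if it consists of $p$, possibly $U(z)$, and some $C$-, $E$-, $D$- and $V$-literals that are non-ground and contain no variable of $p$ other than $h$. In particular, $p$ and $q$ are regular.

**Lemma 10.** *Let $r$ be regular and $p\sigma\subseteq r$.*

1. *If $\sigma$ sends a token to a token, it maps the first fence onto the second, base to base. No other variable of $p$ is sent to a token.*
2. *$x\sigma\ne y$. If $z\sigma$ is a token, then $z\sigma=z$.*
3. *If $y\sigma=y$ or $z\sigma=z$, then $\sigma$ fixes $B$.*

*Proof.* (1) Tokens and middles occur only in $U$ and as first arguments of $P$ and $K$. Every other variable of $p$ occurs in some other position. So only tokens and middles can be sent to tokens or middles, and a base cannot.

If a middle were sent to a token, its base would be sent to that token or its middle, which is impossible. If a token is sent to a token, follow the four $P$-literals of its fence. The base is sent to the token, middle or base of the second fence. Only the last is possible, and this determines the images of the variables in between.

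(2) By (1), $x\sigma=y$ would give $W(h')\in r$. The only token in a $K$-literal is $z$.

(3) Let $y\sigma=y$. Then $h'$, $f$ and $\bar k$ are fixed in turn. So wires go to wires, and $o\sigma=o$ because no other wire occurs in a $K$-literal. Hence $u$ is fixed. So is $z$, because $o$ occurs in no $P$-literal.

Now let $z\sigma=z$. Then its fence and $u$ are fixed. So is $o$, because $z$ occurs in no $N$-literal. Hence all wires are fixed. Each value wire occurs in one $V$-literal, and each inner variable of a path is the second argument of one $D$-literal. So the paths are fixed, including $f$ and $f'$. Then $h'$ is fixed. Finally, $y\sigma$ lies in the fence of $y$ and carries $U$, so $y$ and its fence are fixed. □

### 4.3 Constructing a Chain

We write out the graph of $\Gamma$ in full. Take a variable $e_{w,s}$ for every word $w$ and every bit string $s$ of length at most $n$. Write $e_w$ when $s$ is empty. Let $A_\Gamma$ consist of $A_0$ and

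- $C(h,e_w)$ for every word $w$,
- $E(e_w,e_{w'},k)$ for every $k$-edge $(w,w')$,
- $D(e_{w,s},e_{w,sb},b)$ for $|s|<n$ and $b\in\{0,1\}$, and $V(e_{w,s},w(s))$ for $|s|=n$.

Put $r^*=G\cup A_\Gamma\cup B\cup\{U(z)\}$. The substitution $\psi$ that sends $e_{w,s}$ to $e_{|s|}$ maps $r^*$ into $q$. Every variable of $q$ is in its image.

**Lemma 11.** *The sentences $p$ and $q$ are reduced. If the set of all words is uncolourable, every simple operator derives $q$ from $p$.*

*Proof.* We begin with an observation. A substitution of $A$ or $A_\Gamma$ into $q$ or $r^*$ that sends $h$ to $c$ must send $e_0$, respectively every $e_w$, to a colour. By (G4) the only alternative is some $m_b$. By (G5) the child in direction $b$ would again be sent to $m_0$ or $m_1$. Continuing downwards, we would reach a $V$-literal forbidden by (G5).

*The sentence $q$ is reduced.* Let $q\sigma\subseteq q$. All three tokens carry $U$, so they go to tokens. By Lemma 10, $\sigma$ fixes $B$ and $x\sigma\in\{x,z\}$. If $x\sigma=z$, then $e_0\sigma$ is a colour, contrary to (G6) for the kind "none". So $A_0$ is fixed, and then $e_0,\dots,e_n$ are fixed.

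*Building the graph.* Suppose $p\sigma\subseteq G\cup A_\Gamma\cup B$. We show that $\sigma$ fixes $p$, which also shows that $p$ is reduced. Only $x$ and $y$ carry $U$ here, so $A_0$ is fixed by Lemma 10.

Suppose that $y\sigma=x$. Then $f,f',\bar k$ go to $e_w,e_{w'},k$ for some $k$-edge $(w,w')$. The address wires go to addresses, and the value wires go to the bits of $w$ and $w'$ at those addresses. By (G3), $o\sigma\in\{0,0'\}$, contrary to (G2). Thus $y\sigma=y$, and $B$ is fixed.

List the words as $w_1,w_2,\dots$ and add the literals of $A_\Gamma-A_0$ in two stages. In the first stage add $C(h,e_{w_1})$, then the literals $E(e_{w_j},e_{w_{j+1}},\mathrm{all})$ in order, and then the trees from the top down, including their $V$-literals. Each of these literals is determined by its predicate, its constants and its first argument, which is a variable already present. So none is absorbed when it is added, and a substitution that fixes $h$ fixes everything added so far. Lemma 4 therefore applies to each addition.

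In the second stage add the remaining $C$- and $E$-literals. They have no new variables, so they are not absorbed. A substitution that fixes $h$ sends every $e_w$ to some $e_{w'}$. Since the trees are now complete, $w'=w$ and the tree of $w$ is fixed. So Lemma 4 applies again, and we reach $r^*-\{U(z)\}$.

*Adding $U(z)$.* Assume that the set of all words is uncolourable, and let $\sigma$ map $r^*$ into $r^*$ or $q$. By Lemma 10 it fixes $B$, and $x\sigma\in\{x,z\}$. If $x\sigma=z$, then $w\mapsto e_w\sigma$ is a colouring, by the first observation and (G6). So $A_0$ is fixed. It follows that $\sigma$ is the identity if its target is $r^*$, and is $\psi$ if its target is $q$. In particular $r^*$ is reduced, and adding $U(z)$ is a minimal literal step.

*Collapsing the graph.* Let $r$ be reduced, with $r^*\succeq r$ and $r\tau\subseteq q$. The composite map from $r^*$ to $q$ is $\psi$, so every variable of $q$ is in the image of $\tau$. If $\tau$ identifies two variables or sends one to a constant, perform that elementary substitution and reduce. The result has fewer variables, so the step is proper. It still lies between $r^*$ and $q$.

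Starting from $r^*$ and repeating this, we reach, up to renaming, a sentence $r$ with $r^*\psi\subseteq r\subseteq q$. For any such $r$ and any $\sigma$ with $r\sigma\subseteq q$, the composite $\psi\sigma$ agrees with $\psi$ on $r^*$. So $\sigma$ fixes $r$. The missing literals of $q$ can now be added one at a time by Lemma 4. □

### 4.4 What Every Chain Must Contain

An arbitrary chain need not consist of regular sentences. It may contain unfinished trees, copies of $h$, and variables that become constants only later. The constants $m_0,m_1,*,0',1'$ serve to absorb all of these.

**Lemma 12.** *Every chain of simple steps from $p$ to $q$ contains a sentence $r$ such that some set of at most $|r|$ words is uncolourable.*

*Proof.* By Lemma 6, each token is the type of a variable of $p$. By Lemma 10(1), the type map of $p$ therefore permutes the tokens. By parts (2) and (3) it fixes $B$. So it fixes $x$, and hence all of $p$.

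We may thus rename each sentence of the chain so that it contains $p$, with every variable of $p$ being its own type. By Lemma 6, each token and each middle is the only variable of its type.

Consider the first step whose result has a literal of type $U(z)$, and let $r$ be the sentence before it. Substitution steps create no new types of literals, so this step adds a literal of that type. The literal is not absorbed, so its argument is an old variable. Hence it is $U(z)$ itself. The reduced result has literals of types $U(x)$, $U(y)$ and $U(z)$. Consequently,
$$\text{every sentence equivalent to } r\cup\{U(z)\}\text{ has at least three } U\text{-literals.}\tag{1}$$

*Reading words from $r$.* A variable $v$ of type $e_n$ is *complete* if $V(v,b)\in r$ for some $b\in\{0,1\}$. For $j<n$, a variable $v$ of type $e_j$ is *complete* if for each $b\in\{0,1\}$ there is a literal $D(v,v',b)\in r$ with $v'$ complete. Choose such literals for every complete variable. Following them gives a word $w_v$ for every complete $v$ of type $e_0$.

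A variable $v$ of type $h$ is *anchored* if $P(v,v')$ and $P(x_2,v')$ are in $r$ for some $v'$. A *cell* is a complete variable $v$ of type $e_0$ with $C(v',v)\in r$ for some anchored $v'$. Let $\Omega$ be the set of words of cells. Every cell is the first argument of a $D$-literal, so $|\Omega|\le|r|$. We show that $\Omega$ is uncolourable.

*There are no false edges.* Let $E(v,v',k)\in r$, where $v,v'$ are cells and $k\in\{0,1\}^\kappa$. Suppose that $(w_v,w_{v'})$ is not a $k$-edge, and take addresses on which $\Gamma$ outputs $1$. We obtain a substitution $\mu$ with $B\mu\subseteq r$ as follows.

- Send $y,y_3,y_2$ to $x,x_3,x_2$, and send $y_1,h'$ to the variables that anchor the cell $v$.
- Send $f,f'$ to $v,v'$, and the paths to the chosen literals along these addresses.
- Send each wire to its value in $\{0,1\}$. In particular, $o\mu=1$.
- Send $u,z,z_3$ to $*,c,z_1$, and fix $z_1$ and $z_2$.

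Now define $\sigma$ on $r$. If the type of a variable is a variable $t\neq z_1$ of $B$, send it to $t\mu$. Fix all other variables.

Literals with types in $G\cup A$, or of type $P(c,z_1)$, are unchanged. So are those of type $P(z_2,z_1)$, because $z_2$ is the only variable of its type. There is no literal of type $U(z)$. Every other literal goes into $B\mu$. Thus $r\sigma\subseteq r$, while $z$ does not occur in $r\sigma$. This is impossible, since $r$ is reduced.

*A colouring would remove $x$.* Suppose that $\chi$ colours $\Omega$. Define a new substitution $\sigma$ by the following table.

| Type of $v$ | $v\sigma$ |
|---|---|
| $0$ or $1$ | $0'$ or $1'$, respectively |
| another constant, or a variable of $B$ | the type of $v$ |
| $x$, $x_3$, $x_2$ | $z$, $z_3$, $z_2$, respectively |
| $x_1$ | $z_1$ if $P(x_2,v)\in r$, otherwise $*$ |
| $h$ | $c$ if $v$ is anchored, otherwise $*$ |
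| $e_j$, with $v$ complete | $\chi(w_v)$ if $v$ is a cell, otherwise $*$ |
| $e_j$ for $j<n$, with $v$ incomplete | $m_b$, for a bit $b$ such that no $D(v,v',b)\in r$ has $v'$ complete |
| $e_n$, with $v$ incomplete | $m_0$ |

We check that $\sigma$ maps $r\cup\{U(z)\}$ into its subset $G\cup B\cup\{U(z)\}$.

A literal whose type is in $G$ goes to that type with some bits primed, which is in $G$. A literal whose type is in $B\cup\{U(z)\}$ goes to its type. The remaining types are in $A$.

- Literals of types $U(x)$, $P(x,x_3)$, $P(x_2,x_3)$ and $P(x_2,x_1)$ go to the corresponding literals for $z$.
- Let $P(v,v')$ have type $P(h,x_1)$. If $v'\sigma=z_1$, then $v$ is anchored and the image is $P(c,z_1)$. Otherwise the image is a ground $P$-atom. All ground $P$- and $W$-atoms are in $G$, which also settles the type $W(h)$.
- Consider $C(v,v')$ with $v\sigma=c$. Then $v'$ is incomplete or a cell, so (G4) holds.
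- Consider a $D$- or $V$-literal. If its last argument is a variable, that argument goes to a primed bit and (G5) imposes nothing. If it is $0$ or $1$, then (G5) holds by the definition of completeness and the choice of $m_b$.
- For an $E$-literal, (G6) applies only if its first two arguments are cells and the others are constants forming a kind $k$. We have shown that their words then form a $k$-edge. So (G6) holds because $\chi$ is a colouring.

Thus $r\cup\{U(z)\}$ is equivalent to $G\cup B\cup\{U(z)\}$, which has two $U$-literals. This contradicts (1). □

*Proof of Theorem 8.* The sentences $p\subset q$ are computable from $\Gamma$ in polynomial time, and they are reduced by Lemma 11. By Lemmas 11 and 12, $q\in\rho^*(p)$ iff the set of all words is uncolourable. So part 1 follows from Lemma 9(1).

For the descriptions of Lemma 9(2), $q$ has $O(n)$ literals and is derivable from $p$. The only uncolourable set has $2^{2^n}$ members, so part 2 follows from Lemma 12. □

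## 5 Comparison with $\rho_{\mathrm r}$

The operator $\rho_{\mathrm r}$ of [9] has two kinds of steps. It can add a most general literal with a new predicate or sign. It can also pass from $p$ to an equivalent $p'$, apply an elementary substitution and reduce, provided that the result is a proper refinement.

By [9, Theorem 13 and Sect. 4.2], it connects any two reduced sentences $p\subset q$ within the bound $\mathrm{newsize}(q)$. In particular, it needs no sentence with more than $|q|$ literals. Generating the sentences $p'$ is expensive, so one might allow only $|p'|\le|p|+1$.

**Lemma 13.** *With this restriction, $\rho_{\mathrm r}$ is a simple operator. Hence Theorem 8 applies to it.*

*Proof.* Up to renaming, $p'$ is $p$ or $p\cup\{M\}$ with $M$ absorbed. The first case gives exactly the substitution steps. In the second case, let $\theta$ be the elementary substitution. If it involves a variable outside $p$, then $p'\theta$ is a variant of $p$ with one literal added. Otherwise $p\theta$ absorbs $M\theta$, so $p'\theta\sim p\theta$. Thus all steps are simple.

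Now consider a minimal literal step that adds $L$. If $L$ has no proper generalization, it is a most general literal with a new predicate or sign. Otherwise it arises by one elementary substitution from a proper generalization, which is absorbed. In both cases the restricted operator can make the step. □

On the pairs of Theorem 8(2), both the restricted and the unrestricted operator succeed. The unrestricted one needs sentences of linear length, and the restricted one needs sentences of doubly exponential length.

## 6 Conclusions

We have studied when a reduced function-free sentence can be derived from a reduced subset without inverse reduction. For Shapiro's operator, at arity at most three, the question is $\Sigma_2^p$-complete. Reducing after each substitution makes it co-2NEXPTIME-hard, and some derivations then require doubly exponential sentences. Inverse reduction was introduced to make derivations possible. Our results show that it can also be necessary to keep them small.

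Three questions remain. Derivability by $\rho_{\mathrm s}$ is recursively enumerable, but we do not know whether it is decidable. Our lower bounds start from a given sentence $p$ and do not cover derivations from the empty sentence. Finally, Lemma 6 depends on literals being added singly, so the case of inverse reduction by two literals needs a different argument.
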